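\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\M}[1]{\boldsymbol{#1}}
\newcommand{\T}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\tp}{^\top}

\title{A Short Analysis of Range Finding with\\ Khatri-Rao Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khatri-Rao random projections (KRPs) are an inexpensive replacement for Gaussian matrices in randomized low-rank approximation. Saibaba, Verma, and Ballard proved a high-probability error bound for the range finder with a KRP of order $d$ and $C^d(r+\ln(1/\delta))^d$ columns, where $r$ is the target rank and $\delta$ is the failure probability. We give a short, self-contained proof of their theorem. It uses only the second and fourth moments of a column, and its one probabilistic lemma follows from evaluating a single expectation in two orders. No nets, moment inequalities for sums, or subspace embedding theorems are needed. The proof also gives a stronger result: $C^d(r+r/\epsilon+\ln(1/\delta))$ columns bring the squared Frobenius error within a factor $1+\epsilon$ of the best rank-$r$ error. The improvement carries over to Tucker compression.
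\end{abstract}

\section{Introduction}
Many algorithms for compressing matrices and tensors begin by multiplying the input by a random matrix and orthonormalizing the product. This step is called the randomized range finder~\cite{hmt}. When the input has tensor structure, it is natural to take each column of the random matrix to be a Kronecker product of $d$ short random vectors. The resulting Khatri-Rao random projection (KRP) takes few random numbers to generate and can often be applied without being formed.

For large $d$, the columns of a KRP have heavy tails, which complicates the analysis. The main theorem of Saibaba, Verma, and Ballard~\cite[Theorem 3.1]{svb} shows that the range finder is nevertheless accurate with high probability. Their proof starts from the structural bound of~\cite[Theorem 9.1]{hmt}, which calls for two estimates: a lower bound on the sketch of the leading singular vectors, and an upper bound on the sketch of the trailing part. Both are derived from a Khintchine inequality for Kronecker products in every $L^p$~\cite{ahle}, symmetrization, and a moment inequality for sums of heavy-tailed variables~\cite{haselby}. The first also needs a net.

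We start instead from the fact that the error of the range finder depends only on which vectors are orthogonal to the sketch. An unusually long column does no harm, so we can truncate every random variable in the argument at $1$ and never estimate a heavy tail.

\paragraph{Contributions}
\begin{enumerate}
\item We prove~\cite[Theorem 3.1]{svb} for its full range of parameters (Section~\ref{sec:rrf}). The proof consists of a fourth-moment computation (Lemma~\ref{lem:moments}), an averaging argument (Lemma~\ref{lem:key}), and a rescaling of the singular values. Its probabilistic tools are Fubini's theorem and the inequalities of Jensen and Cauchy--Schwarz.
\item The same proof makes the number of columns linear in $r$ and $\ln(1/\delta)$, and replaces an error factor larger than $3$ by $1+\epsilon$, with explicit constants (Theorem~\ref{thm:strong}). We record the consequence for the Tucker format in Section~\ref{sec:tucker}.
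\end{enumerate}

\paragraph{Related work}
A recent account of KRPs is given in~\cite[Section 15.2]{ekn}. Cama\~no, Epperly, Meyer, and Tropp~\cite{cemt} analyze them through subspace injections and fourth moments. They need only $\mc{O}(C^dr)$ columns, but obtain an unspecified constant error factor at a fixed failure probability. Townsend and Wang~\cite{tw} obtain a near-relative bound from a stronger injectivity hypothesis. Beretta and Musco~\cite{bm} prove that KRPs are subspace embeddings with a number of columns nearly linear in $r$. We compare these routes with ours in Section~\ref{ssec:main}.

Our argument borrows from three sources. Lemma~\ref{lem:key} is a bound on random sections of an ellipsoid, of the type known in convex geometry as a low-$M^*$ estimate~\cite{ptj}; the closest statements we know are those of Mendelson~\cite{mendelson} and Hinrichs et al.~\cite{hknpu}. The idea of averaging an exponential weight over a Gaussian vector comes from the PAC-Bayesian arguments of Audibert and Catoni~\cite{ac} and Oliveira~\cite{oliveira}. The rescaling is a form of the ridge regularization of Cohen, Musco, and Musco~\cite{cmm}, which Chenakkod and Derezi\'nski~\cite{cd} have applied to the range finder.

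\section{Background}
\subsection{Notation}
Matrices and vectors are set in bold. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mc{R}(\M{A})$ for the range of $\M{A}$. The Kronecker product is $\otimes$, and the Khatri-Rao (columnwise Kronecker) product is $\odot$. A subscript on $\expect$ names the variable being averaged, the others being held fixed.

\subsection{Randomized low-rank approximations}
Given $\M{M}\in\R^{m\times N}$, the randomized range finder draws $\M{\Omega}\in\R^{N\times\ell}$ and returns the factor $\M{Q}$ in a thin QR factorization of $\M{M\Omega}$. We use only that $\M{Q}$ has orthonormal columns and that $\mc{R}(\M{M\Omega})\subseteq\mc{R}(\M{Q})$. In particular, the sketch may be rank deficient.

\subsection{Probability background}
A random variable $X$ has subgaussian norm at most $K$ if $\expect\exp(X^2/K^2)\le2$. Since $e^s\ge1+s^2/2$ for $s\ge0$, such a variable satisfies $\expect X^4\le2K^4$.

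We need two scalar estimates. By convexity of the exponential,
\begin{equation}\label{eqn:exp}
e^{a-b}\le(1+2a)(1-b/2)\le1+2a-b/2,\qquad a,b\in[0,1].
\end{equation}
If $\xi$ is standard normal and $t\ge0$, then $(t+s)^2/2\le t^2+s^2$ gives
\begin{equation}\label{eqn:gauss}
\prob\{\xi\ge t\}=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(t+s)^2/2}\,ds\ \ge\ \frac{e^{-t^2}}{2\sqrt2}\ \ge\ \frac13e^{-t^2}.
\end{equation}

\subsection{Khatri-Rao product matrices}
\begin{definition}[KRP]\label{def:krp}
Let the entries of $\M{\Omega}^{(j)}\in\R^{n_j\times\ell}$, $1\le j\le d$, be independent, with mean zero, variance one, and subgaussian norm at most $K\ge1$. Put $N=n_1\cdots n_d$. The matrix $\M{\Omega}=\M{\Omega}^{(1)}\odot\cdots\odot\M{\Omega}^{(d)}\in\R^{N\times\ell}$ is a KRP of order $d$.
\end{definition}
This is the model of~\cite[Definition 2.2]{svb}, where independence within each factor is implicit (it is used in Lemmas 2.3 and 3.2 there). The next lemma contains all that we use about KRPs. It is known, being essentially the case $p=4$ of~\cite[Lemma 4.9]{ahle}, and we include the proof.

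\begin{lemma}[Two moments]\label{lem:moments}
Let $\kappa=(3K^4)^d$. The columns of a KRP of order $d$ are independent, and each column $\V{\omega}$ satisfies
\begin{equation}\label{eqn:moments}
\expect(\V{\omega}\tp\V{x})^2=\|\V{x}\|_2^2,\qquad
\expect(\V{\omega}\tp\V{x})^4\le\kappa\|\V{x}\|_2^4\qquad\forall\V{x}\in\R^N.
\end{equation}
\end{lemma}
\begin{proof}
Different columns are built from disjoint sets of entries, so they are independent. For~\eqref{eqn:moments} we use induction on $d$, starting from $\V{\omega}=1$ when $d=0$. Write $\V{\omega}=\V{\alpha}\otimes\V{\omega}'$, where $\V{\alpha}$ is the first factor, and split $\V{x}$ into matching blocks $\V{x}_j$. Then $\V{\omega}\tp\V{x}=\sum_j\alpha_jz_j$, where the variables $z_j=\V{x}_j\tp\V{\omega}'$ are independent of $\V{\alpha}$. Hence $\expect(\V{\omega}\tp\V{x})^2=\sum_j\expect z_j^2=\|\V{x}\|_2^2$, and by Cauchy--Schwarz,
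\[
\expect(\V{\omega}\tp\V{x})^4=\sum_j\expect\alpha_j^4\,\expect z_j^4+3\sum_{j\ne k}\expect[z_j^2z_k^2]
\le3K^4\Big(\sum_j(\expect z_j^4)^{1/2}\Big)^2\le(3K^4)^d\|\V{x}\|_2^4.\qedhere
\]
\end{proof}

\section{Randomized range finding}\label{sec:rrf}
Section~\ref{ssec:main} recalls the theorem of~\cite{svb} and states the stronger form that our argument gives. Section~\ref{ssec:proof} proves both.

\subsection{Main result}\label{ssec:main}
Fix $\M{M}\in\R^{m\times N}$ and a target rank $1\le r\le\min\{m,N\}$. Split the SVD of $\M{M}$ after its $r$ largest singular values:
\[
\M{M}=\M{U}_r\M{\Sigma}_r\M{V}_r\tp+\M{U}_\perp\M{\Sigma}_\perp\M{V}_\perp\tp .
\]
In both theorems, $\M{Q}$ is the output of the range finder applied to $\M{M}$ with $\M{\Omega}\in\R^{N\times\ell}$.

\begin{theorem}[{Saibaba, Verma, and Ballard~\cite[Theorem 3.1]{svb}}]\label{thm:svb}
There are constants $C,C'>0$, depending only on $K$, such that the following holds. If $\M{\Omega}$ is a KRP of order $d$, $0<\delta\le2e^{-2}$, and $\ell\ge C^d\ln^d(2\cdot9^r/\delta)$, then with probability at least $1-\delta$,
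\[
\|\M{M}-\M{QQ}\tp\M{M}\|_F^2\le(1+2(1+\Gamma))\|\M{\Sigma}_\perp\|_F^2,\qquad
\Gamma=(C')^d\max\left\{\frac{\ln^{1/2}(2/\delta)}{\ell^{1/2}},\frac{\ln^d(2/\delta)}{\ell}\right\}.
\]
\end{theorem}

We obtain this with $C=576K^4$, and with $\Gamma$ replaced by $0$, by setting $\epsilon=2$ in the following result.

\begin{theorem}\label{thm:strong}
Let $\M{\Omega}$ have independent columns satisfying~\eqref{eqn:moments} for some $\kappa\ge1$. Let $\epsilon>0$, $0<\delta<1$, and
\begin{equation}\label{eqn:ell}
\ell\ge\kappa\max\{256(1+1/\epsilon)r,\ 8\ln(3/\delta)\}.
\end{equation}
Then with probability at least $1-\delta$,
\[
\|\M{M}-\M{QQ}\tp\M{M}\|_2^2\le\frac{\epsilon}{r}\|\M{\Sigma}_\perp\|_F^2
\qquad\text{and}\qquad
\|\M{M}-\M{QQ}\tp\M{M}\|_F^2\le(1+\epsilon)\|\M{\Sigma}_\perp\|_F^2.
\]
\end{theorem}

Other known results can replace parts of the original proof of Theorem~\ref{thm:svb}. For example, the lower bound on $\M{V}_r\tp\M{\Omega}$ follows from~\eqref{eqn:moments} and~\cite[Theorem 3.1]{oliveira} when the columns are identically distributed. That substitution imports a substantial theorem, and one still needs the structural bound and an upper tail bound for $\|\M{\Sigma}_\perp\M{V}_\perp\tp\M{\Omega}\|_F^2$. The injection-based analyses~\cite{cemt,tw} control the trailing part only in expectation, so their bounds do not have the dependence on $\delta$ required by Theorem~\ref{thm:svb}. In the proof below, one lemma handles the leading and trailing parts together.

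\subsection{Proof of Theorems~\ref{thm:svb} and~\ref{thm:strong}}\label{ssec:proof}
We first show that a matrix is small in every direction that its sketch misses.

\begin{lemma}\label{lem:key}
Let $\M{\Omega}$ have independent columns $\V{\omega}_1,\dots,\V{\omega}_\ell$ satisfying~\eqref{eqn:moments}, and fix a nonzero $\M{T}\in\R^{k\times N}$. With probability at least $1-3e^{-\ell/(8\kappa)}$,
\[
\|\M{T}\tp\V{w}\|_2^2\le\frac{128\kappa}{\ell}\|\M{T}\|_F^2\,\|\V{w}\|_2^2\qquad\forall\V{w}\perp\mc{R}(\M{T\Omega}).
\]
\end{lemma}
\begin{proof}
Scale $\M{T}$ so that $\|\M{T}\|_F^2=1/(8\kappa)$, and put $\V{y}_i=\M{T}\V{\omega}_i$. The failure event $\mc{F}$ is that some unit vector $\V{w}$ orthogonal to every $\V{y}_i$ has $\|\M{T}\tp\V{w}\|_2^2>16/\ell$. Let $\V{g}\in\R^k$ be a standard Gaussian vector independent of $\M{\Omega}$, and define
\[
a_i=\min\{\|\V{y}_i\|_2^2,1\},\qquad
b_i=\min\{(\V{g}\tp\V{y}_i)^2,1\},\qquad
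W=\prod_{i=1}^\ell e^{a_i-b_i}.
\]
Let $\mc{L}$ be the event $\|\M{T}\tp\V{g}\|_2^2\ge2/\kappa$. We estimate $\expect[W\mathbf{1}_{\mc{L}}]$ in two ways.

\medskip\noindent\emph{1. Averaging over $\M{\Omega}$.}
Fix $\V{g}$ for which $\mc{L}$ holds, and shrink $\M{T}\tp\V{g}$ to a multiple $\V{x}$ with $\|\V{x}\|_2^2=2/\kappa$. Then $b_i\ge\min\{(\V{\omega}_i\tp\V{x})^2,1\}$. From $\min\{s,1\}\ge s-s^2/4$ and~\eqref{eqn:moments},
\[
\expect_{\M{\Omega}}b_i\ge\|\V{x}\|_2^2-\frac\kappa4\|\V{x}\|_2^4=\frac1\kappa,
\qquad\text{while}\qquad
\expect_{\M{\Omega}}a_i\le\|\M{T}\|_F^2=\frac1{8\kappa}.
\]
By~\eqref{eqn:exp}, each factor of $W$ has mean at most $1-1/(4\kappa)$. The factors are independent for fixed $\V{g}$, so $\expect_{\M{\Omega}}W\le e^{-\ell/(4\kappa)}$. Therefore
\begin{equation}\label{eqn:upper}
\expect[W\mathbf{1}_{\mc{L}}]\le e^{-\ell/(4\kappa)}.
\end{equation}

\medskip\noindent\emph{2. Averaging over $\V{g}$.}
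Fix $\M{\Omega}$ for which $\mc{F}$ holds, and a unit vector $\V{w}$ as in the definition of $\mc{F}$. Since $\expect_{\V{g}}(\V{g}\tp\V{y}_i)^2=\|\V{y}_i\|_2^2$, we have $\expect_{\V{g}}b_i\le a_i$, and Jensen's inequality gives $\expect_{\V{g}}W\ge1$.

Write $\V{g}=\V{h}+\xi\V{w}$, where $\xi=\V{w}\tp\V{g}$ is standard normal and independent of $\V{h}$. Because $\V{w}$ is orthogonal to every $\V{y}_i$, the weight $W$ depends on $\V{h}$ alone. For each $\V{h}$, the cross term in $\|\M{T}\tp\V{h}+\xi\M{T}\tp\V{w}\|_2^2$ is nonnegative for at least one sign of $\xi$, and for that sign $\|\M{T}\tp\V{g}\|_2^2\ge16\xi^2/\ell$. Thus $\mc{L}$ holds whenever $\xi$ has that sign and $\xi^2\ge\ell/(8\kappa)$. Integrating over $\xi$ using~\eqref{eqn:gauss}, and then over $\V{h}$, we get
\[
\expect_{\V{g}}[W\mathbf{1}_{\mc{L}}]\ge\tfrac13e^{-\ell/(8\kappa)}\,\expect_{\V{g}}W\ge\tfrac13e^{-\ell/(8\kappa)}.
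\]
As $W\ge0$, it follows that $\expect[W\mathbf{1}_{\mc{L}}]\ge\frac13e^{-\ell/(8\kappa)}\prob\{\mc{F}\}$. Comparison with~\eqref{eqn:upper} gives $\prob\{\mc{F}\}\le3e^{-\ell/(8\kappa)}$.
\end{proof}

\paragraph{Discussion}
Mendelson~\cite[Theorem 1.3]{mendelson} proves a bound of this kind for every symmetric convex body under a small-ball assumption. His proof uses a net obtained from Sudakov's inequality, symmetrization, and the contraction principle. It gives success probability $3/4$, and he notes that a more involved argument makes the failure probability exponentially small. For Gaussian $\M{\Omega}$, the spectral bound in Theorem~\ref{thm:strong} corresponds, up to constants, to the estimate for ellipsoids in~\cite{hknpu}.

The closest proof is that of Oliveira~\cite[Section 3]{oliveira}, who bounds the smallest eigenvalue of a sample covariance matrix. Two things make ours shorter. First, we only consider vectors $\V{w}$ that the sketch annihilates. The weight is then exactly constant along $\V{w}$, and the scalar bound~\eqref{eqn:gauss} replaces the entropy inequality and the computation of smoothed moments. Second, the terms $a_i$ are part of the weight, so $\expect_{\V{g}}W\ge1$ for every $\M{\Omega}$. This removes the separate concentration estimate for a truncated trace.

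\medskip
It remains to apply the lemma to a copy of $\M{M}$ whose leading singular values have been flattened.

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Let $\lambda=\epsilon\|\M{\Sigma}_\perp\|_F^2/r$, and let $\M{D}=\M{\Sigma}_\perp/\sqrt\lambda$, with $\M{D}=\M{0}$ if $\lambda=0$. Then
\[
\M{M}=\M{BT},\qquad\text{where}\qquad
\M{B}=\begin{bmatrix}\M{U}_r\M{\Sigma}_r&\sqrt\lambda\,\M{U}_\perp\end{bmatrix},\qquad
\M{T}=\begin{bmatrix}\M{V}_r\tp\\ \M{D}\M{V}_\perp\tp\end{bmatrix},
\]
and $\|\M{T}\|_F^2\le(1+1/\epsilon)r$. By Lemma~\ref{lem:key} and~\eqref{eqn:ell}, with probability at least $1-\delta$ we have $2\|\M{T}\tp\V{w}\|_2^2\le\|\V{w}\|_2^2$ for all $\V{w}\perp\mc{R}(\M{T\Omega})$. Assume that this event holds.

If $\V{u}\perp\mc{R}(\M{Q})$, then $\V{u}\tp\M{BT\Omega}=\V{0}$, so we may take $\V{w}=\M{B}\tp\V{u}$. This gives
\[
2\|\M{M}\tp\V{u}\|_2^2\le\|\M{\Sigma}_r\M{U}_r\tp\V{u}\|_2^2+\lambda\|\M{U}_\perp\tp\V{u}\|_2^2
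\le\|\M{M}\tp\V{u}\|_2^2+\lambda\|\V{u}\|_2^2 .
\]
Hence $\|\M{M}\tp\V{u}\|_2^2\le\lambda\|\V{u}\|_2^2$, which says that the residual $\M{E}=(\M{I}-\M{QQ}\tp)\M{M}$ satisfies $\|\M{E}\|_2^2\le\lambda$. Finally,
\[
\|\M{E}\|_F^2=\|\M{EV}_r\|_F^2+\|\M{EV}_\perp\|_F^2\le r\lambda+\|\M{MV}_\perp\|_F^2=(1+\epsilon)\|\M{\Sigma}_\perp\|_F^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:svb}]
By Lemma~\ref{lem:moments}, Theorem~\ref{thm:strong} applies with $\kappa=(3K^4)^d$. The number $L=\ln(2\cdot9^r/\delta)$ is at least $2r$ and at least $\ln(3/\delta)$. With $C=576K^4$ we have $\ell\ge(CL)^d\ge192\kappa L$, so~\eqref{eqn:ell} holds for $\epsilon=2$. The resulting error factor is $3\le1+2(1+\Gamma)$, for any $C'>0$.
\end{proof}

\section{Application: Tucker compression}\label{sec:tucker}
Let $\T{X}\in\R^{n_1\times\cdots\times n_d}$, $d\ge2$, have mode unfoldings $\M{X}_{(i)}$, and let $\times_i$ denote multiplication along mode $i$. The randomized HOSVD studied in~\cite[Section 5]{svb} applies the range finder to each $\M{X}_{(i)}$, with target rank $r_i$ and a KRP of order $d-1$ having $\ell_i$ columns. From the outputs $\M{Q}_i$ it forms
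\[
\widehat{\T{X}}=\T{X}\times_1\M{Q}_1\M{Q}_1\tp\times_2\cdots\times_d\M{Q}_d\M{Q}_d\tp .
\]
The $d$ KRPs may share factors, as they do in the memoized variant. The reduction used in~\cite{svb} now gives the following bound, in which $\sigma_j$ denotes the $j$-th largest singular value.

\begin{theorem}
Let $\epsilon>0$, $0<\delta<1$, and $\ell_i\ge(3K^4)^{d-1}\max\{256(1+1/\epsilon)r_i,\ 8\ln(3d/\delta)\}$ for $1\le i\le d$. Then with probability at least $1-\delta$,
\[
\|\T{X}-\widehat{\T{X}}\|_F^2\le(1+\epsilon)\sum_{i=1}^d\sum_{j>r_i}\sigma_j^2(\M{X}_{(i)}).
\]
\end{theorem}
\begin{proof}
The maps $\Pi_i:\T{Y}\mapsto\T{Y}\times_i\M{Q}_i\M{Q}_i\tp$ are commuting orthogonal projectors. In a common eigenbasis, one sees that the projector $I-\Pi_1\cdots\Pi_d$ is at most $\sum_i(I-\Pi_i)$. Hence $\|\T{X}-\widehat{\T{X}}\|_F^2\le\sum_i\|(\M{I}-\M{Q}_i\M{Q}_i\tp)\M{X}_{(i)}\|_F^2$. Apply Lemma~\ref{lem:moments} and Theorem~\ref{thm:strong} to each term with failure probability $\delta/d$, and take a union bound.
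\end{proof}

\section{Conclusions}
The range finder guarantee of~\cite{svb} follows from the independence of the columns and two of their moments. The Khatri-Rao structure enters only through the constant $\kappa=(3K^4)^d$, and the $d$-th powers of $r$ and $\ln(1/\delta)$ are not needed for range finding. We have not optimized the numerical constants. The argument bypasses, and does not reprove, the two-sided subspace embedding that~\cite{svb} obtains as an intermediate step.

\end{document}
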